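# Optimal Gap-Dependent Regret in the Bandits with Knapsacks Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with knapsacks (BwK), a learner pulls one of $k$ arms for $T$ rounds while respecting the budgets of $m$ resources. The known finite-time logarithmic regret bounds for general instances are either exponential in $m$ or quadratic in the inverse gap. Kumar and Kleinberg asked whether this trade-off is necessary. We show that it is not, both for BwK and for their model with non-monotonic resources. Our main result is an algorithm with regret $O\big(k\log(kmT)/(\beta\rho)\big)$. Here $\rho$ is the size of the smallest perturbation that changes the structure of the optimal linear programming (LP) solution, and $\beta$ is the rate at which idling builds a surplus. The algorithm knows neither parameter, and no other parameter enters the bound. In the non-monotonic model we prove a lower bound that matches it up to an absolute constant. We also show that randomly perturbing the mean rewards and budgets of an *arbitrary* instance makes the expected regret $O(\log^2T)$, with a factor polynomial in $k$ and $m$. This dependence on $T$ is optimal too.

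## 1 Introduction

A stochastic bandit with $k$ arms and gap $\Delta$ can be learned with regret $O(k\log T/\Delta)$, and this order cannot be improved [17]. The first power of $1/\Delta$ matters. It lets the bound meet the worst-case rate near $\Delta=\sqrt{k/T}$, and it keeps the regret polylogarithmic when the means are drawn at random [16]. No comparable theorem has been available for general bandits with knapsacks [6], where pulls consume limited resources, or for the extension of Kumar and Kleinberg [15], where resources can also be replenished. In these models it is not enough to avoid bad arms. The learner must also finish with almost none of each scarce resource left, and must not run out early.

**Contributions.** Kumar and Kleinberg [15, Section 5] asked for regret scaling as $\mathrm{poly}(k)\,\mathrm{poly}(m)\,\Delta^{-1}$, or for a proof that this is impossible. They noted that the question is open even for BwK. We answer it and determine the optimal rate.

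1. Our algorithm, `AmortizedUCB`, solves one LP per round. On every instance its regret is
$$O\Big(\frac1\beta\min\Big\{\frac{k\log(kmT)}{\rho},\ \sqrt{kT\log(kmT)}\Big\}\Big)$$
(Theorem 3.1). The number of resources appears only inside the logarithm. Theorem 3.2 restates the bound in terms of the gap $\Delta$ of [15, 18].
2. In the non-monotonic model, the first term is optimal simultaneously in $k$, $T$, $\beta$ and $\rho$, once $T$ exceeds a polynomial in $km/\rho$. The second is optimal up to its logarithm (Theorem 4.1).
3. Suppose an adversary picks the instance, and only the mean rewards and the budgets are then randomly perturbed. The expected regret is $O(\log^2T)$ with a polynomial prefactor, and no gap assumption is needed (Theorem 5.1).

The algorithm never tries to identify the optimal basis. It follows an optimistic LP, records its resource forecast errors as a debt, and repays the debt evenly over the remaining rounds. The main step of the analysis shows that estimation errors below a constant fraction of the gap cost nothing. This holds arm by arm, even while other arms are still poorly estimated.

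**Related Work.** Flajolet and Jaillet [11] proved a logarithmic bound that is inverse linear in a gap and exponential in $m$. Li, Sun and Ye [18] obtained polynomial dependence on $m$ at the price of $\Delta^{-2}$. Kumar and Kleinberg [15] obtained a bound of order $km^2\Delta^{-2}\log T$ with non-monotonic resources. All three bounds involve further separation parameters, such as a singular value or the least positive entry of the LP solution. Sankararaman and Slivkins [22] get inverse linear dependence for one resource and a single optimal arm, against the weaker fixed-distribution benchmark. Bernasconi et al. [8] prove $\tilde O(\sqrt T)$ regret with replenishment. For soft constraints, Gangrade et al. [12] and Ben Yahmed [7] show that optimistic LPs have polylogarithmic gap-dependent regret, while allowing $\tilde O(\sqrt T)$ constraint violation. We allow none.

Several of our ingredients have precedents. The optimistic LP is due to Agrawal and Devanur [2]. Spreading deviations over the remaining horizon is Jasin's self-adjusting control [14]; see also [3, 9]. A safety threshold that vanishes at the horizon is used in [15]. Our gap adapts the distance to ill-posedness of Cheung and Cucker [10]. Lemma 3.5 plays the role that clipping plays in reinforcement learning [23], and its proof tilts the objective in the spirit of [19]. Our interface to confidence bounds follows [21, 22]. Section 5 is a smoothed analysis [24], and it borrows from [4, 5] the idea that a random optimal basis tends to have large slacks and multipliers.

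## 2 Preliminaries

Vector inequalities are coordinatewise, $\|\cdot\|$ is the maximum norm, and $y^+=\max\{y,0\}$. The letter $C$ and the notations $O,\Omega,\Theta$ stand for absolute constants. We take $k,T\ge2$ and $m\ge1$.

### 2.1 Model

The arms are $\mathcal X=\{0,\dots,k-1\}$ and the resources are $\mathcal J=\{1,\dots,m\}$. The initial budget is $B_0=Tb$ with $b\in[0,1]^m$. (A resource with a larger budget never runs out and can be deleted.)

In round $t$ the learner pulls an arm $x_t$ and observes a reward and a drift, $(r_t,d_t)\in[0,1]\times[-1,1]^m$. This outcome is an independent draw from an unknown distribution that depends on the arm. Its mean for arm $x$ is $\mu_x=(u_x,\mu_x^d)$. The budget becomes $B_t=B_{t-1}+d_t$.

Arm $0$ is the *null arm*. Almost surely its reward is zero and its drift is nonnegative. The learner is forced to pull it whenever some coordinate of $B_{t-1}$ is below $1$.

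The model of [15] is the case $\mu_0^d>0$. BwK is the case in which all drifts are nonpositive. There the forcing rule only restricts the learner, so our upper bounds also hold under the usual stopping rule.

### 2.2 Linear Programming Relaxation

Let $A$ be the matrix with columns $a_x=\mu_x^d+b$, and let $\mathcal P$ be the set of distributions on arms. The relaxation $\mathsf{LP}(u,A)$ is
$$V=\max\{u\cdot p:\ p\in\mathcal P,\ Ap\ge0\}=\min_{\lambda\ge0}\max_x\,(u_x+\lambda\cdot a_x).\tag{1}$$
We call $Ap$ the *slack* of $p$. The expected pull frequencies of any algorithm are feasible, so $TV$ bounds its expected reward.

**Definition 2.1 (Regret).** The regret is $R_T=TV-\mathbb E\sum_{t\le T}r_t$.

### 2.3 Assumptions and the Gap

Our only standing assumption is that the *margin*
$$\beta=\min_j\,(\mu_0^{d,j}+b_j)$$
is positive. Note that $\beta\le2$. In BwK, $\beta$ is the smallest budget per round. In [15] it is at least their constant $\delta_{\rm drift}$.

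Let $X^*$ be the set of arms used by some optimal solution of (1). Let $J^*$ be the set of resources that have zero slack in every optimal solution. An *$\varepsilon$-perturbation* is any pair $(u',A')$ whose entries are within $\varepsilon$ of those of $(u,A)$.

**Definition 2.2 (Gap).** The gap $\rho$ is the supremum of the $\varepsilon\in[0,\beta)$ with the following property: every optimal solution of every $\varepsilon$-perturbation uses only arms in $X^*$ and has zero slack on $J^*$.

If all drifts are zero, $\rho$ is half the usual bandit gap, capped at $\beta$. The definition allows the optimal solution to be non-unique.

Fix a minimizer $\lambda$ in (1), and let $c_x=V-u_x-\lambda\cdot a_x\ge0$ be the reduced costs. Taking $x=0$ gives $\|\lambda\|_1\le1/\beta$, so
$$\Lambda:=1+\|\lambda\|_1\le3/\beta.$$
For $p\in\mathcal P$ and $s\in\mathbb R^m_{\ge0}$, define the *waste*
$$G(p,s)=c\cdot p+\lambda\cdot s=V-u\cdot p+\lambda\cdot(s-Ap).\tag{2}$$
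It charges for suboptimal arms and for unused scarce resources. For $\varepsilon<\beta$, let $\omega(\varepsilon)$ be the supremum of $G(p',A'p')$ over all $\varepsilon$-perturbations $(u',A')$ and all their optimal solutions $p'$.

**Lemma 2.1.** *Let $0\le\varepsilon<\beta$. Every $\varepsilon$-perturbation has value at least $V-3\varepsilon/\beta$, and $\omega(\varepsilon)\le6\varepsilon/\beta$. If $\varepsilon<\rho$, then $\omega(\varepsilon)=0$.*

Complete proofs of all statements are in the appendices. The main text gives the ideas.

## 3 Learning Algorithm with Inverse Linear Gap Dependence

### 3.1 Additional Notation and Preliminaries

**Definition 3.1 (Optimistic estimator).** An estimator computes vectors $\tilde\mu_{t,x}\in[0,1]\times[-1,1]^m$ from the observations before round $t$. Write $e_{t,x}=\|\tilde\mu_{t,x}-\mu_x\|$. The estimator has *complexity* $D\ge\ln(4mT^3)$ if, however the arms are chosen, the following hold with probability at least $1-1/T$:

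- $\tilde\mu_{t,x}\ge\mu_x$ for all $t$ and $x$;
- for every $\gamma>0$, at most $D/\gamma^2$ rounds have $e_{t,x_t}>\gamma$.

**Lemma 3.1.** *The usual upper confidence bounds have complexity $O(k\log(kmT))$. Suppose instead that $\mu_x=\Theta\phi_x$ for known $\phi_x\in\mathbb R^n$, where the $\phi_x$ and the rows of $\Theta$ have Euclidean norm at most $1$. Then there is an estimator of complexity $O(n^2\log^2(mT))$, regardless of $k$.*

Let $(\tilde u_t,\tilde A_t)$ be formed from $\tilde\mu_t$ in the same way that $(u,A)$ is formed from $\mu$. Let $p^0$ be the point mass on the null arm. Set
$$K=8\sqrt D,\qquad n_t=\min\{t,T-t\},\qquad\tau_t=3K\sqrt{n_t}.$$
The *surplus* is $q_t=B_t-(T-t)b=\sum_{i\le t}(d_i+b)$.

### 3.2 Learning Algorithm and Regret Analysis

> **Algorithm 1: `AmortizedUCB`**
>
> **Input:** horizon $T$, budget $B_0$, an estimator and its complexity $D$.
>
> **Phase 1.** Pull the null arm up to the first round $t_0\ge1$ with $q_{t_0}\ge27K\sqrt{t_0}\,\mathbf1$. If there is no such round, $t_0=T$. Set the debt to $g_{t_0}=0\in\mathbb R^m$.
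>
> **Phase 2.** For $t=t_0+1,\dots,T$:
>
> 1. Set the target $h_t=\dfrac{g_{t-1}}{T-t+1}+(\tau_t-\tau_{t-1})\mathbf1$.
> 2. Let $p_t$ maximize $\tilde u_t\cdot p$ over $p\in\mathcal P$ subject to $\tilde A_tp\ge h_t$. If this LP is infeasible or the null arm is forced, let $p_t=p^0$.
> 3. Pull $x_t\sim p_t$ and compute the forecast error $\xi_t=\tilde A_tp_t-(d_t+b)$.
> 4. Update $g_t=g_{t-1}-\dfrac{g_{t-1}}{T-t+1}+\xi_t$.

Only forecast errors are fed back. The planned slack $s_t=\tilde A_tp_t-h_t$ is never offered to later rounds. This keeps the target small in both directions.

**Theorem 3.1.** *On every instance and for every $\varepsilon\in(0,\beta)$, `AmortizedUCB` satisfies*
$$R_T\le T\omega(\varepsilon)+\frac{CD}{\beta\varepsilon}.$$
*Consequently,*
$$R_T\le\frac C\beta\min\Big\{\frac D\rho,\ \sqrt{DT}\Big\}.$$
*With upper confidence bounds, the first term is $O\big(k\log(kmT)/(\beta\rho)\big)$.*

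The theorem follows from four lemmas. Put $p_t=p^0$ in Phase 1. For every round, put
$$Y_t=(\tilde A_tp_t-\tilde a_{t,x_t})+(\mu^d_{x_t}-d_t).$$

**Definition 3.2 (Clean event).** The clean event is the event that

1. both conditions of Definition 3.1 hold;
2. $\|\sum_{t\in I}Y_t\|\le6\sqrt{D|I|}$ for every interval $I$ of rounds;
3. $\|q_t-ta_0\|\le K\sqrt t$ for all $t\le t_0$.

Call round $t$ *central* if $t_0<t\le T-t_0$.

**Lemma 3.2.** *The clean event has probability at least $1-2/T$. On it, $\sqrt{t_0}\le29K/\beta$. If moreover $t_0<T$, then $\sqrt{t_0}\ge26K/\beta$.*

So Phase 1 adapts to the unknown margin, and only $O(D/\beta^2)$ rounds are not central.

**Lemma 3.3.** *On the clean event, $\|g_t\|\le2K\sqrt{n_t}$ and $\|h_t\|\le5K/\sqrt{n_t}$ for $t_0<t<T$. In central rounds, $5K/\sqrt{n_t}<\beta/5$.*

Optimism makes the forecast errors biased. Even so, their sum over any interval $I$ has norm at most $K\sqrt{|I|}$, and the debt is an average of such sums.

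**Lemma 3.4.** *On the clean event, in every central round $t$ the null arm is not forced, the LP is feasible, and*
$$q_t-q_{t_0}=(\tau_t-\tau_{t_0})\mathbf1-g_t+\sum_{t_0<i\le t}s_i.\tag{3}$$

The reserve $\tau_t$ always exceeds the debt. It grows to order $\sqrt{DT}$, but it cancels from (3) at $t=T-t_0$. By (2), what remains of the regret is essentially the total waste $\sum_tG(p_t,s_t)$. The next lemma bounds each term.

**Lemma 3.5 (Clipping).** *Let $\tilde u\ge u$ and $\tilde A\ge A$, and put $e_x=\|(\tilde u_x-u_x,\ \tilde a_x-a_x)\|$. Let $\|h\|\le\varepsilon<\beta/5$. If $\tilde p$ maximizes $\tilde u\cdot p$ over $p\in\mathcal P$ subject to $\tilde Ap\ge h$, then*
$$G(\tilde p,\tilde A\tilde p-h)\le\omega(5\varepsilon)+2\Lambda\sum_x\tilde p_x(e_x-\varepsilon)^+.$$

Truncating all errors at $\varepsilon$ gives an LP close to the true one. By optimism, $\tilde p$ is nearly optimal for it. The difficulty is that $\omega$ controls only exact optima. We therefore tilt the truncated LP so that it *rewards* waste. By (2), the tilted problem is again a small perturbation of the true one, so its optimum has little waste. Hence no nearly optimal point can have much. No matrix is inverted in this argument, so no singular value or power of $m$ appears.

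When $5\varepsilon<\rho$, the first term vanishes and the clipped errors add up to at most $D/\varepsilon$. This gives the inverse linear rate.

### 3.3 The Question of Kumar and Kleinberg

Following [15, 18], suppose that (1) has a unique optimal solution $p^*$ and that it is nondegenerate, meaning $|X^*|+|\mathcal J\setminus J^*|=m+1$. Let $V_{-x}$ be the value of (1) with the extra constraint $p_x=0$. Let $V_{-j}$ be its value with objective $u\cdot p-(Ap)_j$. The gap used in those papers is
$$\Delta=\min\Big\{\min_{x\in X^*}(V-V_{-x}),\ \min_{j\notin J^*}(V-V_{-j})\Big\}.$$
Put $\Delta_0=\min\{\Delta,p_0^*\}$ if $0\in X^*$, and $\Delta_0=\Delta$ otherwise.

**Theorem 3.2.** *We have $\rho\ge\beta\Delta_0/12$. Hence, both in BwK and in the non-monotonic model, `AmortizedUCB` with upper confidence bounds has regret*
$$O\Big(\frac{k\log(kmT)}{\beta^2\Delta_0}\Big).$$

In [15], $\beta$ and the positive entries of $p^*$ are bounded below by separation constants, so this answers the question posed there. If time is counted as a resource and idle rounds as its slack, then $\Delta$ already accounts for $p_0^*$.

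Otherwise the term $p_0^*$ cannot be dropped. Take $B_0=0$, one resource, null drift $1$, and one other arm with reward $1$ and $\pm1$ drift of mean $-\chi$. Then $\Delta\ge1/2$. Yet as $\chi\downarrow0$ with $T$ fixed, the best possible regret tends to that of the zero-drift instance, which is $\Omega(\sqrt T)$ [15, Appendix B].

## 4 A Matching Lower Bound

**Theorem 4.1.** *Let $k\ge3$, $0<\beta\le1/4$, $0<\gamma\le\beta/2$ and $T\ge k/\gamma^2$. For every algorithm there is a non-monotonic instance with $k$ arms, $m$ resources, margin $\beta$ and gap at least $\gamma/4$ on which*
$$R_T=\Omega\Big(\frac k{\beta\gamma}\ln\frac{eT\gamma^2}k\Big).$$

In the construction, arms differ only by about $\gamma$ in mean drift. Ruling out one arm takes on the order of $\gamma^{-2}\log T$ pulls. Each pull costs about $\gamma/\beta$, because wasted resource must be recovered by idling.

Now let $k\ge3$, $8\rho\le\beta\le1/4$ and $T\ge(km/\rho^2)^2$. By Theorems 3.1 and 4.1, the minimax regret over instances with margin at least $\beta$ and gap at least $\rho$ is
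$$\Theta\Big(\frac{k\log T}{\beta\rho}\Big).$$
Taking $\gamma=\sqrt{k/T}$ also gives a worst-case lower bound of $\Omega(\sqrt{kT}/\beta)$ for $T\ge4k/\beta^2$. For BwK with constant $\beta$, our upper bound has the order that is already needed without resources [17].

## 5 Smoothed Instances with Polylogarithmic Regret

Gap assumptions are often justified by noting that a random perturbation makes the gap positive [15, 18]. That alone does not give small expected regret. Even for two unconstrained arms with uniform means, $\Pr[\Delta\le\varepsilon]$ has order $\varepsilon$, so $\mathbb E\min\{\Delta^{-2},\sqrt T\}=\Omega(T^{1/4})$. An inverse linear bound avoids this loss.

In a *$\sigma$-smoothed instance*, the mean drifts are arbitrary and fixed. The numbers $u_x$ ($x\ne0$) and $b_j$ are independent, and each is uniform on an arbitrary subinterval of $[0,1]$ of length $\sigma$. The outcome distributions are any with these means. Let $\beta_0>0$ be a lower bound on the margin that holds for all values of $b$ in its range.

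**Theorem 5.1.** *On a $\sigma$-smoothed instance, `AmortizedUCB` with upper confidence bounds has*
$$\mathbb E[R_T]=O\Big(\frac{(k+m)^6}{\beta_0^3\sigma^2}\log(kmT)\log T\Big).$$
*There is a $\frac12$-smoothed BwK instance with $k=3$, $m=1$ and $\beta_0=\frac12$ on which every algorithm has $\mathbb E[R_T]=\Omega(\log^2T)$ for large $T$.*

The lower bound is a special case of the phenomenon found by Lai [16], and we include a short proof. The upper bound comes from integrating Theorem 3.1 against the following tail estimate.

**Lemma 5.1.** *For all $\delta>0$, we have $\Pr[\rho<\delta]\le C(k+m)^5\delta/(\beta_0^2\sigma^2)$.*

A union bound over bases would be exponentially large. We show instead that, at the cost of a constant factor in probability, leaving the optimal basis makes a subgradient of the LP value jump by a definite amount. Convexity makes such jumps rare.

## 6 Conclusion

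There is no trade-off between the number of resources and the gap in bandits with knapsacks. One algorithm attains inverse linear dependence on the gap, logarithmic dependence on the number of resources, a square-root worst-case rate, and the optimal smoothed dependence on $T$.

Our bound is optimal over the class of non-monotonic instances with a given margin and gap. We do not claim that it is optimal on each instance, or in its dependence on $\beta$ for BwK with small budgets. We have not optimized the absolute constants or the polynomial in Theorem 5.1. It would also be interesting to keep the gap-dependent rate while guaranteeing a competitive ratio on adversarial inputs, as in [8].

## A Proof of Lemma 2.1

Put $\alpha=\varepsilon/\beta$, so that $\varepsilon\le2\alpha$. Let $p^*$ be optimal for (1). The mixture $(1-\alpha)p^*+\alpha p^0$ has slack at least $\varepsilon$ in every coordinate. It is therefore feasible for any $\varepsilon$-perturbation $(u',A')$. So the value of that perturbation satisfies $V'\ge(1-\alpha)V-\varepsilon\ge V-3\alpha$.

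If $p'$ is optimal for the perturbation, then (2) gives
$$G(p',A'p')=V-V'+(u'-u)\cdot p'+\lambda\cdot(A'-A)p'\le3\alpha+\Lambda\varepsilon\le6\alpha.$$

Every optimal solution $p$ of (1) has $G(p,Ap)=0$. Hence $c_x=0$ on $X^*$ and $\lambda_j=0$ off $J^*$. The last claim now follows from Definition 2.2. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Let $L=\ln(2k(m+1)T^2)$. For an arm pulled $N\ge1$ times, add $\sqrt{2L/N}$ to each empirical mean and truncate at $1$. For $N=0$, use the all-ones vector.

By Hoeffding's inequality and a union bound over arms, coordinates and $N\le T$, with probability at least $1-1/T$ all estimates are optimistic and have error at most $\min\{2,2\sqrt{2L/N}\}$. An error above $\gamma$ then requires $\gamma<2$ and $N<8L/\gamma^2$. Each arm has at most $1+8L/\gamma^2\le12L/\gamma^2$ such pulls. So $D=12kL$ works.

In the linear case let $\Sigma_t=I+\sum_{i<t}\phi_{x_i}\phi_{x_i}^\top$. Apply [1, Theorem 2] to each row of $\Theta$. With probability at least $1-1/T$, for all $t$ and $x$, every coordinate of the ridge estimate of $\mu_x$ has error at most $w\|\phi_x\|_{\Sigma_t^{-1}}$, where
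$$w=1+\sqrt{n\ln\big((m+1)T(T+1)\big)}.$$
Add this radius and truncate to the allowed range. By [1, Lemma 11], $\sum_t\|\phi_{x_t}\|^2_{\Sigma_t^{-1}}\le2n\ln(1+T/n)$. Thus $\sum_te_{t,x_t}^2=O(n^2\log^2(mT))$, which implies the counting condition. ∎

### B.2 Proof of Lemma 3.2

Let $\ell=\ln(4mT^3)\le D$. Part 1 of the clean event fails with probability at most $1/T$.

Each coordinate of $Y_t$ is a martingale difference bounded by $4$. By Azuma's inequality, its sum over a fixed interval $I$ exceeds $4\sqrt{2\ell|I|}\le6\sqrt{D|I|}$ in absolute value with probability at most $2e^{-\ell}$. There are $m$ coordinates and at most $T^2$ intervals, so part 2 fails with probability at most $1/(2T)$. Hoeffding's inequality for the first $t$ draws of the null arm, with a union bound over $t\le T$ and coordinates, gives the same bound for part 3.

Assume the clean event. If Phase 1 reaches a round $t\ge(28K/\beta)^2$, every coordinate of $q_t$ is at least $\beta t-K\sqrt t\ge27K\sqrt t$, so the phase ends. Since $K/\beta\ge4$, we get $t_0\le\lceil(28K/\beta)^2\rceil\le(29K/\beta)^2$.

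If $t_0<T$, the stopping condition was met. A coordinate attaining the margin then gives $\beta t_0+K\sqrt{t_0}\ge27K\sqrt{t_0}$. ∎

### B.3 Proof of Lemma 3.3

On the clean event, for every $\gamma>0$,
$$\sum_{t\le T}(e_{t,x_t}-\gamma)^+=\int_\gamma^\infty\#\{t:e_{t,x_t}>y\}\,dy\le\frac D\gamma.\tag{4}$$
Choosing $\gamma=\sqrt{D/|I|}$ gives $\sum_{t\in I}e_{t,x_t}\le2\sqrt{D|I|}$. Since $\xi_t=(\tilde a_{t,x_t}-a_{x_t})+Y_t$, every interval $I$ in Phase 2 satisfies
$$\Big\|\sum_{t\in I}\xi_t\Big\|\le K\sqrt{|I|}.\tag{5}$$

Fix $t_0<t<T$. Put $w_i=(T-t)/(T-i)$ for $t_0<i\le t$, and $w_{t_0}=0$. These weights increase to $w_t=1$. Solving the debt recursion and summing by parts gives
$$g_t=\sum_{t_0<i\le t}w_i\xi_i=\sum_{t_0<i\le t}(w_i-w_{i-1})(\xi_i+\dots+\xi_t).$$
By (5), $\|g_t\|\le K\sqrt t$. We also have $t-i+1\le T-i=(T-t)/w_i$. Therefore
$$\|g_t\|\le K\sqrt{T-t}\sum_i\frac{w_i-w_{i-1}}{\sqrt{w_i}}\le K\sqrt{T-t}\int_0^1\frac{dw}{\sqrt w}=2K\sqrt{T-t}.$$
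This proves the bound on the debt. Using it at $t-1$, together with $|n_t-n_{t-1}|\le1$, we get
$$\|h_t\|\le\frac{2K}{\sqrt{T-t+1}}+\frac{3K}{\sqrt{n_t}+\sqrt{n_{t-1}}}\le\frac{5K}{\sqrt{n_t}}.$$
In a central round $n_t\ge t_0$, so the right side is at most $5\beta/26<\beta/5$ by Lemma 3.2. ∎

### B.4 Proof of Lemma 3.4

We argue by induction. Identity (3) is trivial at $t_0$. Let $t$ be central, and suppose the claims hold through round $t-1$. In particular, all earlier $s_i$ are nonnegative.

The stopping condition gives $q_{t_0}\ge\tau_{t_0}\mathbf1$. By (3) and Lemma 3.3,
$$B_{t-1}\ge q_{t-1}\ge(\tau_{t-1}-\|g_{t-1}\|)\mathbf1\ge K\sqrt{n_{t-1}}\,\mathbf1\ge\mathbf1.$$
So the null arm is not forced. The LP is feasible because $\tilde A_tp^0\ge a_0\ge\beta\mathbf1\ge h_t$. Finally,
$$q_t-q_{t-1}=\tilde A_tp_t-\xi_t=s_t+h_t-\xi_t=s_t+(\tau_t-\tau_{t-1})\mathbf1-(g_t-g_{t-1}),$$
which proves (3) at $t$. ∎

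### B.5 Proof of Lemma 3.5

*Step 1: truncate the errors.* With minima taken entrywise, define
$$u'_x=\min\{\tilde u_x,u_x+\varepsilon\},\qquad a'_x=\min\{\tilde a_x,a_x+\varepsilon\mathbf1\}-h.$$
All entries of $u'-u$ and $A'-A$ lie in $[-\varepsilon,2\varepsilon]$. So $p^0$ is feasible for $\mathsf{LP}(u',A')$. Let $V'$ be the value of this LP.

Every $p$ feasible for it satisfies $\tilde Ap\ge h$, and $\tilde u\ge u'$. Hence $\tilde u\cdot\tilde p\ge V'$. Truncation lowers the entries of arm $x$ by at most $(e_x-\varepsilon)^+$. With $\eta=\sum_x\tilde p_x(e_x-\varepsilon)^+$, it follows that
$$u'\cdot\tilde p-V'\ge-\eta,\qquad A'\tilde p+\eta\mathbf1\ge\tilde A\tilde p-h\ge0.\tag{6}$$
So $(\tilde p,-\eta)$ belongs to the set
$$Z=\{(p,z)\in\mathcal P\times\mathbb R:\ u'\cdot p-V'\ge z,\ A'p\ge z\mathbf1\}.$$
By the definition of $V'$, the largest value of $z$ on $Z$ is $0$.

*Step 2: reward the waste.* Put
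$$\theta_x=\frac{(u'_x-u_x)+\lambda\cdot(a'_x-a_x)}\Lambda\in[-\varepsilon,2\varepsilon],$$
and define on $Z$
$$F(p,z)=G(p,A'p-z\mathbf1)+(u'\cdot p-V'-z)+2\Lambda z.$$
Expanding $G$ by (2) gives
$$F(p,z)=V-V'+\Lambda(\theta\cdot p+z).$$
Let $(p^\circ,z^\circ)$ maximize $\theta\cdot p+z$, and hence $F$, over $Z$. The maximum $v=\theta\cdot p^\circ+z^\circ$ lies in $[-\varepsilon,2\varepsilon]$.

*Step 3: the maximizer solves a nearby LP.* Define
$$u''_x=u'_x+\theta_x,\qquad a''_x=a'_x+(\theta_x-v)\mathbf1.$$
This is a $5\varepsilon$-perturbation of $(u,A)$, so $a''_0>0$. For each $p\in\mathcal P$,
$$\min\Big\{u''\cdot p-V'-v,\ \min_j(A''p)_j\Big\}=\max_{z:(p,z)\in Z}(\theta\cdot p+z)-v\le0,\tag{7}$$
with equality at $p^\circ$. Thus $p^\circ$ is feasible for $\mathsf{LP}(u'',A'')$ and has value at least $V'+v$.

No feasible point has a larger value than $V'+v$. If one did, mixing it with a small amount of $p^0$ would make the left side of (7) positive. So $p^\circ$ is optimal and $u''\cdot p^\circ=V'+v$. The last equation says that $u'\cdot p^\circ-V'-z^\circ=0$. Also $A''p^\circ=A'p^\circ-z^\circ\mathbf1$. Since $z^\circ\le0$,
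$$\max_ZF=G(p^\circ,A''p^\circ)+2\Lambda z^\circ\le\omega(5\varepsilon).$$

*Step 4: evaluate at $\tilde p$.* The waste is nondecreasing in its second argument. So (6) yields
$$G(\tilde p,\tilde A\tilde p-h)\le F(\tilde p,-\eta)+2\Lambda\eta\le\omega(5\varepsilon)+2\Lambda\eta.\qquad∎$$

### B.6 Proof of Theorem 3.1

It suffices to prove $R_T\le T\omega(5\varepsilon)+CD/(\beta\varepsilon)$ for $0<\varepsilon<\beta/5$.

We have $R_T=\mathbb E\sum_t(V-u\cdot p_t)$, and each term is at most $1$. By Lemma 3.2, the non-central rounds contribute at most $2(29K/\beta)^2+2$.

Next, $V-u\cdot p_t=c\cdot p_t+\lambda\cdot Ap_t$. Whether round $t$ is central is determined before that round, and the conditional mean of $d_t+b$ is $Ap_t$. So the central rounds contribute exactly $\mathbb E\Phi$, where
$$\Phi=\sum_{t\text{ central}}\big(c\cdot p_t+\lambda\cdot(d_t+b)\big).$$
Each summand equals $V-u\cdot p_t+\lambda\cdot(d_t+b-Ap_t)$, which is at most $2\Lambda$. The complement of the clean event therefore contributes at most $4\Lambda$ to $\mathbb E\Phi$.

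Suppose that the clean event holds and that central rounds exist. Apply (3) at $t=T-t_0$, where $\tau_t=\tau_{t_0}$. With Lemmas 3.2 and 3.3, this gives
$$\Phi=\sum_{t\text{ central}}G(p_t,s_t)-\lambda\cdot g_{T-t_0}\le\sum_{t\text{ central}}G(p_t,s_t)+\frac{58K^2}{\beta^2}.$$

In a central round, Lemma 3.5 applies with $\varepsilon_t=\max\{\varepsilon,5K/\sqrt{n_t}\}<\beta/5$. Since $\varepsilon_t\ge\varepsilon$,
$$G(p_t,s_t)\le\omega(5\varepsilon_t)+2\Lambda\sum_xp_{t,x}(e_{t,x}-\varepsilon)^+.$$
We have $\varepsilon_t>\varepsilon$ only if $n_t<(5K/\varepsilon)^2$, and each value of $n_t$ occurs at most twice. By Lemma 2.1,
$$\sum_{t\text{ central}}\omega(5\varepsilon_t)\le T\omega(5\varepsilon)+2\sum_{1\le n<(5K/\varepsilon)^2}\frac{150K}{\beta\sqrt n}\le T\omega(5\varepsilon)+\frac{3000K^2}{\beta\varepsilon}.$$

The clipped errors are nonnegative, so we may sum them over all rounds and all outcomes. Each $e_{t,x}$ is at most $2$ and is determined before round $t$. By (4), which uses only the conditions of Definition 3.1,
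$$\mathbb E\sum_t\sum_xp_{t,x}(e_{t,x}-\varepsilon)^+=\mathbb E\sum_t(e_{t,x_t}-\varepsilon)^+\le\frac D\varepsilon+2.$$

Now add the contributions, using $K^2=64D$, $\Lambda\le3/\beta$ and $\varepsilon<\beta\le2$. This proves the first claim of the theorem.

If $\rho>0$, letting $\varepsilon\uparrow\rho$ in that claim gives $CD/(\beta\rho)$. If $\sqrt{D/T}<\beta$, taking $\varepsilon=\sqrt{D/T}$ and using Lemma 2.1 gives $C\sqrt{DT}/\beta$. If $\sqrt{D/T}\ge\beta$, then $R_T\le T\le\sqrt{DT}/\beta$. ∎

### B.7 Proof of Theorem 3.2

Regard the feasible set as a polytope in the nonnegative variables $(p,s)$, with the $m+1$ equations $Ap=s$ and $\sum_xp_x=1$. A vertex has at most $m+1$ positive coordinates and is determined by its support.

The optimum $(p^*,s^*)$ has a support $S$ of size $m+1$. So every other vertex vanishes somewhere on $S$. By the definition of $\Delta$, its value is then at most $V-\Delta_0$. Also, $V_{-j}\ge V-s_j^*$ shows that $s_j^*\ge\Delta_0$ for $j\notin J^*$. Note that $\Delta_0\le1$.

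Let $\alpha=\varepsilon/\beta<\Delta_0/12$. Let $p'$ be an optimal vertex of an $\varepsilon$-perturbation $(u',A')$, and put $\bar p=(1-\alpha)p'+\alpha p^0$. Then $A\bar p\ge0$. By Lemma 2.1,
$$u\cdot\bar p\ge u'\cdot p'-\varepsilon-\alpha\ge V-6\alpha\ge V-\Delta_0/2.$$
So any expression of $\bar p$ as a convex combination of vertices gives $p^*$ weight at least $1/2$. Hence $\bar p\ge p^*/2$ and $A\bar p\ge s^*/2$.

It follows that $p'_x>0$ for every $x\in X^*$. For $x=0$ this uses $p_0^*/2>\alpha$. For $j\notin J^*$,
$$(A'p')_j\ge(A\bar p)_j-2\alpha-\varepsilon\ge\Delta_0/2-4\alpha>0.$$
The support of the vertex $(p',A'p')$ thus contains $S$, and so equals $S$. Every optimal solution is a convex combination of optimal vertices. Therefore $\rho\ge\beta\Delta_0/12$, and the regret bound follows from Theorem 3.1. ∎

## C Proof of Theorem 4.1

Let $N_x$ be the number of pulls of arm $x$. We use the fundamental inequality of [13]. For two instances $\nu,\nu'$, any algorithm, and any $[0,1]$-valued function $Z$ of the history,
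$$\sum_x\mathbb E_\nu[N_x]\,\mathrm{KL}(\nu_x,\nu'_x)\ge\mathrm{kl}(\mathbb E_\nu Z,\mathbb E_{\nu'}Z)\ge\mathbb E_\nu[Z]\ln\frac1{\mathbb E_{\nu'}[Z]}-\ln2.\tag{8}$$
Here $\mathrm{kl}$ is the binary relative entropy. The forcing rule depends only on the history, so it can be treated as part of the algorithm.

*The instances.* We describe one resource. Any further resources have drift $1$ under every arm and play no role. Let $B_0=0$, and let the null arm have deterministic drift $\beta$. All other arms have reward $1$ and drift in $\{-1,1\}$.

In instance $\nu^1$, arm $1$ has mean drift $-\beta$ and arms $2,\dots,k-1$ have mean drift $-\beta-\gamma$. For $y\ge2$, instance $\nu^y$ differs only in that arm $y$ has mean drift $-\beta+\gamma$.

If the best non-null arm has mean drift $-\kappa$, then $V=\beta/(\beta+\kappa)$ and $\lambda=1/(\beta+\kappa)\ge1/(2\beta)$. Every other non-null arm has $c_x\ge\gamma/(2\beta)$. Moreover,
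$$R_T=\sum_xc_x\mathbb EN_x+\lambda\mathbb EB_T\ge\sum_xc_x\mathbb EN_x.\tag{9}$$

*Their gap.* Take an $\varepsilon$-perturbation with $\varepsilon<\gamma/4\le1/32$. Only the null arm has nonnegative drift, so every feasible solution uses it. An optimal solution also uses some non-null arm $x$. By complementary slackness, an optimal multiplier satisfies
$$\lambda'=\frac{u'_x-u'_0}{a'_0-a'_x}\ge\frac{1-2\varepsilon}{2\beta+\gamma+2\varepsilon}\ge1.$$
So the slack is zero. The score $u'_x+\lambda'a'_x$ of the originally best arm exceeds that of every other non-null arm by at least $\lambda'(\gamma-2\varepsilon)-2\varepsilon>0$. Those arms are therefore unused, and $\rho\ge\gamma/4$.

*The regret.* Let $R$ be the algorithm's largest regret on these instances, and let $n=T\gamma^2/k\ge1$. If $R\ge\gamma T/(16\beta)=kn/(16\beta\gamma)$, we are done. Assume otherwise.

By (9), $\sum_{y\ge2}\mathbb E_{\nu^1}N_y\le2\beta R/\gamma\le T/8$. The expected number of non-null pulls under $\nu^1$ equals the expected reward, which is at least $T/2-R\ge15T/32$. Hence $\mathbb E_{\nu^1}N_1\ge T/4$.

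Choose $y\ge2$ with $\mathbb E_{\nu^1}N_y\le2\beta R/(\gamma(k-2))$. Put $U=\gamma T/(2\beta R)$. By (9), $\mathbb E_{\nu^y}N_1/T\le1/U$. The two laws of arm $y$ have divergence at most $5\gamma^2$. So (8) with $Z=N_1/T$ gives
$$\frac{10\beta\gamma R}{k-2}\ge\frac14\ln U-\ln2.$$
If $U>256\sqrt n$, the right side is at least $\frac18\ln(en)$, which proves the claim. Otherwise,
$$R=\frac{\gamma T}{2\beta U}\ge\frac{k\sqrt n}{512\beta\gamma}\ge\frac{k\ln(en)}{1024\beta\gamma}.\qquad∎$$

## D Proofs for Section 5

### D.1 Two Auxiliary Lemmas

Let $M$ be the matrix of mean drifts. We keep $u_0=0$ and view $u$ as a point of $\mathbb R^{k-1}$. The constraints of (1) are $Mp-s=-b$, $\sum_xp_x=1$ and $(p,s)\ge0$.

A *basis* $S$ is a set of $m+1$ variables with linearly independent columns. It must contain an arm. Its vector of basic values $z_S(b)$ is affine in $b$. Its vector of nonbasic reduced costs $c_S(u)$ is linear in $u$. Explicitly, let $(v,\lambda)$ solve $u_x+\lambda\cdot\mu_x^d=v$ for basic arms and $\lambda_j=0$ for basic slacks. The reduced cost is $v-u_x-\lambda\cdot\mu_x^d$ for a nonbasic arm, and $\lambda_j$ for a nonbasic slack.

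The basis is optimal when
$$b\in\mathcal B_S=\{b:z_S(b)\ge0\}\quad\text{and}\quad u\in\mathcal U_S=\{u:c_S(u)\ge0\}.$$

Let $\hat b$ be uniform on the cube of $b$ enlarged by $\sigma/(2m)$ on each side. Let $\hat u$ be uniform on the cube of $u$ enlarged by $\sigma/(2k)$ on each side. Take $u,b,\hat u,\hat b$ independent. Each enlargement multiplies the volume by at most $e$. Put $\kappa=\sigma/(8km)$.

**Lemma D.1.** *For every basis $S$,*
$$\Pr[b\in\mathcal B_S]\le4\Pr[z_S(\hat b)\ge\kappa\mathbf1],\qquad\Pr[u\in\mathcal U_S]\le4\Pr[c_S(\hat u)\ge\kappa\mathbf1].$$
*No coordinate of $z_S$ or $c_S$ is identically zero.*

*Proof.* Let $b_S\in[-1,2]^m$ be the budget vector at which the basic arms have equal weight and the basic slacks equal $1$. Then $z_S(b_S)\ge\mathbf1/k$.

With $\alpha=\sigma/(4m)$, consider the map $b\mapsto(1-\alpha)b+\alpha b_S$. It sends the original cube into the enlarged one, and it sends $\mathcal B_S$ into $\{z_S\ge\kappa\mathbf1\}$. It multiplies volume by $(1-\alpha)^m\ge3/4$. The first inequality follows because $4e/3\le4$.

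Now let $w_x=-\sum_{j:s_j\notin S}\mu_x^{d,j}-\mathbb 1[p_x\notin S]$. For the objective $w$, all nonbasic reduced costs equal $1$. The same is true of $w-w_0\mathbf1$, whose entries are at most $4m$ in absolute value. Translation by $\kappa(w-w_0\mathbf1)$ sends the original cube into the enlarged one, and it sends $\mathcal U_S$ into $\{c_S\ge\kappa\mathbf1\}$. This proves the second inequality. The points $b_S$ and $w-w_0\mathbf1$ prove the last claim. ∎

It follows that almost surely no basic value or nonbasic reduced cost vanishes, under either the original or the enlarged distributions. A feasible LP then has exactly one optimal basis. That basis is the support of its unique optimal solution.

**Lemma D.2.** *Let $y$ be uniform on a cube in $\mathbb R^n$ of side at least $\sigma$. Let $W$ be finite and convex on a neighborhood of this cube enlarged by $2n\varepsilon$ on each side. Suppose all coordinates of its subgradients there lie in an interval of length $H$. Consider the event that there exist $y'$ with $\|y'-y\|\le\varepsilon$, and subgradients $\zeta\in\partial W(y)$ and $\zeta'\in\partial W(y')$, with $\|\zeta-\zeta'\|\ge\theta$. This event has probability at most $4n^2H\varepsilon/(\sigma\theta)$.*

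*Proof.* Put $\delta=n\varepsilon$. The function $f(v)=W(y+v)-W(y)-\zeta\cdot v$ is convex and nonnegative. On the $\ell_1$ ball of radius $2\delta$, it is at most the sum of its values at the vertices, which is
$$\Psi(y)=\sum_i\big(W(y+2\delta\mathbf e_i)+W(y-2\delta\mathbf e_i)-2W(y)\big).$$
The vector $\zeta'-\zeta$ is a subgradient of $f$ at $v=y'-y$, and $\|v\|_1\le\delta$. Evaluating $f$ at $v\pm\delta\mathbf e_i$ gives $\delta\|\zeta'-\zeta\|\le\Psi(y)$.

Let $\varphi$ be a convex function of one variable whose slopes lie in an interval of length $H$. For any interval $I$ and $h>0$,
$$\int_I\big(\varphi(t+h)+\varphi(t-h)-2\varphi(t)\big)dt=\int_0^h\!\!\int_I\big(\varphi'(t+r)-\varphi'(t+r-h)\big)\,dt\,dr\le h^2H.$$
The inequality holds because the inner integral is the difference of the integrals of $\varphi'$ over two intervals of length $h$. So $\mathbb E\Psi\le4n\delta^2H/\sigma$, and Markov's inequality finishes the proof. ∎

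### D.2 Proof of Lemma 5.1

Fix $0<\varepsilon\le\beta_0/(8m)$. For a set $Q$, let $\partial_\varepsilon Q$ consist of the points of $Q$ that lie within $\varepsilon$ of some point outside $Q$. Let $E_1$ be the event that the optimal basis $S$ has $u\in\partial_\varepsilon\mathcal U_S$. Let $E_2$ be the event that it has $b\in\partial_\varepsilon\mathcal B_S$.

*Step 1: $E_1$ is unlikely.* By independence and Lemma D.1,
$$\Pr[E_1]\le4\sum_S\Pr\big[z_S(\hat b)\ge\kappa\mathbf1,\ u\in\partial_\varepsilon\mathcal U_S\big].$$
The events in the sum are almost surely disjoint. Condition on $\hat b$. We may assume that the LP is feasible, since otherwise none of these events occurs. Its value is convex in $u$. The subgradients are the non-null coordinates of its optimal solutions, so we may take $H=1$.

On the event indexed by $S$, some $u'$ within $\varepsilon$ of $u$ lies outside $\mathcal U_S$. The vertex $p$ defined by $S$ is nondegenerate, so it is not optimal for $u'$. An optimal vertex $p'$ for $u'$ must vanish on some variable of $S$. No weight or slack changes by more than $\|p-p'\|_1$, so $\|p-p'\|_1\ge\kappa$. Hence some non-null coordinate differs by at least $\kappa/(2k)$. Lemma D.2 gives
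$$\Pr[E_1]\le\frac{32k^3\varepsilon}{\sigma\kappa}.$$

*Step 2: $E_2$ is unlikely.* In the same way,
$$\Pr[E_2]\le4\sum_S\Pr\big[c_S(\hat u)\ge\kappa\mathbf1,\ b\in\partial_\varepsilon\mathcal B_S\big],$$
and these events are almost surely disjoint. Condition on $\hat u$, whose entries are at most $2$. The value is concave in $b$, and its supergradients are the optimal multipliers. Near the cube of $b$ enlarged by $2m\varepsilon$, the margin is at least $\beta_0/2$. There the multipliers have coordinates in $[0,4/\beta_0]$.

On the event indexed by $S$, some $b'$ within $\varepsilon$ of $b$ lies outside $\mathcal B_S$. An optimal solution at $b'$ must have a positive variable outside $S$. The reduced cost of this variable is zero under an optimal multiplier at $b'$. It is at least $\kappa$ under the multiplier of $S$.

As a function of the multiplier $\lambda$, this reduced cost is either $\lambda_j$ or $\max_y(\hat u_y+\lambda\cdot\mu_y^d)-\hat u_x-\lambda\cdot\mu_x^d$. Both functions are $2$-Lipschitz in the $\ell_1$ norm. So the two multipliers differ by at least $\kappa/(2m)$ in some coordinate. Lemma D.2, applied to the negative of the value, gives
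$$\Pr[E_2]\le\frac{128m^3\varepsilon}{\beta_0\sigma\kappa}.$$

*Step 3: outside $E_1\cup E_2$, almost surely $\rho\ge\beta_0\varepsilon/8$.* We move a perturbation of the matrix into the rewards and budgets, as in backward error analysis [20].

Let $(u',A')$ be an $\eta$-perturbation with $\eta<\beta_0\varepsilon/8$. Let $p'$ be an optimal solution and $\lambda'$ an optimal multiplier. The dual constraint of the null arm gives $\|\lambda'\|_1\le(1+2\eta)/(\beta_0-\eta)\le2/\beta_0$. Define
$$b''=b+(A'-A)p',\qquad\bar u_x=u'_x+\lambda'\cdot(a'_x-a_x),\qquad u''=\bar u-\bar u_0\mathbf1.$$
Then $\|b''-b\|\le\eta<\varepsilon$ and $\|u''-u\|\le8\eta/\beta_0<\varepsilon$.

We have $Mp'+b''=A'p'$. Also, $u''_x+\lambda'\cdot\mu_x^d$ differs from $u'_x+\lambda'\cdot a'_x$ by a constant that does not depend on $x$. By complementary slackness, $p'$ is optimal for the data $(u'',M,b'')$, with slack $A'p'$.

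Let $S$ be the optimal basis of the instance. Outside $E_1\cup E_2$ we have $b''\in\mathcal B_S$, and $u''$ lies in the interior of $\mathcal U_S$. So $c_S(u'')>0$, and the only optimal solution for these data is supported in $S$. Since $S$ consists of $X^*$ and the slacks of $\mathcal J\setminus J^*$, this proves the claim.

The three steps give
$$\Pr[\rho<\beta_0\varepsilon/8]\le\frac{C(k+m)^5\varepsilon}{\beta_0\sigma^2}.$$
For $\varepsilon>\beta_0/(8m)$ this holds trivially once $C\ge8$. Substituting $\varepsilon=8\delta/\beta_0$ proves the lemma. ∎

### D.3 Proof of Theorem 5.1

By Theorem 3.1, every realized instance has $R_T\le\min\{T,\Gamma/\rho\}$, where $\Gamma=Ck\log(kmT)/\beta_0$. Lemma 5.1 then gives
$$\mathbb E[R_T]\le1+\int_1^T\Pr[\rho<\Gamma/y]\,dy\le1+\frac{C(k+m)^5\,\Gamma\ln T}{\beta_0^2\sigma^2}.$$

For the lower bound, let all drifts be zero and let $b$ be uniform on $[\frac12,1]$. Let the two non-null arms have Bernoulli rewards, with means uniform on $[\frac14,\frac34]$. Fix $y\in[\frac38,\frac58]$ and $\gamma\in[T^{-1/4},\frac18]$. Let $\nu$ and $\nu'$ have means $(y,y-\gamma)$ and $(y,y+\gamma)$, and let $R$ be the sum of the algorithm's regrets on them.

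We have $\mathbb E_\nu[T-N_1]\le R/\gamma$ and $\mathbb E_{\nu'}N_1\le R/\gamma$. Suppose $R\le\sqrt T$. Then $Z=N_1/T$ has $\mathbb E_\nu Z\ge\frac12$ and $\mathbb E_{\nu'}Z\le T^{-1/4}$. The two laws of arm $2$ have divergence $O(\gamma^2)$, so (8) gives $C\gamma R\ge\frac18\ln T-\ln2$. If instead $R>\sqrt T$, then $R\ge T^{1/4}/\gamma$.

In both cases $R=\Omega(\gamma^{-1}\log T)$ for large $T$. The regret is nonnegative on every instance, so integrating over $y$ and $\gamma$ gives $\mathbb E[R_T]=\Omega(\log^2T)$. ∎
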